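\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Area under the Sensitivity Curve:\\ Breakdown Analysis as Statistical Information with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A breakdown analysis plots a bound on a treatment effect against the permitted violation of instrument independence, and reports where the bound crosses a threshold. This paper asks what the rest of the plot measures. Take the $c$-dependence bound for a binary outcome, before truncation at the worst-case bound. I show that the area under it equals the Kullback--Leibler divergence from the data to the null hypothesis within a factor of two, which cannot be improved. The largest rectangle under it equals the squared Hellinger distance to the null within a factor of four. A version of both results holds for the conclusion that the LATE exceeds $\mu$, along the ray $c_1=|\mu|c_2$ in the plane of sensitivity parameters. I then show that the whole curve can be estimated uniformly, with no lower bound on overlap or instrument strength. With finitely many covariate cells and conditional probabilities in $[\kappa,1-\kappa]$, the minimax rate in L\'evy distance is $\min\{(\kappa N)^{-1/2},N^{-1/3}\}$. The plug-in estimator attains this rate and yields finite-sample bands for breakdown frontiers.
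\end{abstract}

\section{Introduction}

A conclusion drawn from an instrumental variable (IV) can be wrong because the sample is too small or because the instrument is confounded. Researchers address the first risk with a test and the second with a sensitivity analysis.

Picchetti (2025) develops such an analysis for binary outcomes. Conditioning on a potential treatment may move the probability of assignment by $c_1$, and conditioning on a potential outcome may move it by $c_2$. Bounds on the first stage and the reduced form are plotted against these parameters. They are combined into a breakdown frontier for the Local Average Treatment Effect (LATE).

Two numbers are usually read from each plot. One is the height of the curve at zero, which is the conventional estimand. The other is the point where it crosses a threshold, which is the breakdown point. In this paper I ask whether the region between the curve and the threshold has a meaning of its own.

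It does. Neither a likelihood nor a sample size enters the definition of the curve. Nevertheless, if $A$ is the area of the region and $R$ is the area of the largest rectangle inside it, then
\[
A\le I_{KL}\le 2A,\qquad R\le I_H\le 4R .
\]
Here $I_{KL}$ and $I_H$ are the Kullback--Leibler divergence and the squared Hellinger distance from the observed distribution to the null hypothesis. The inequalities apply to the curve as plotted when breakdown occurs below the smallest propensity score. Once a worst-case term is dropped from the bound, they apply to every distribution. The underlying fact is that the bound is, up to a bounded rescaling of $c$, the Moreau envelope of the conventional estimand in Hellinger distance.

For the conclusion that the LATE exceeds $\mu$ there are two sensitivity parameters, and I show that the information can be read along the ray $c_1=|\mu|c_2$. Up to constants, the sample size needed to establish the conclusion with a \emph{valid} instrument is the reciprocal of the area of the largest rectangle along this ray.

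Envelopes are more regular than the functions they come from. This suggests that the curve may be easier to estimate than the effect, and I prove that it is. The plug-in curve converges in L\'evy distance at rate $N^{-1/3}$, uniformly over all distributions on a given set of covariate cells. If outcome and treatment probabilities are bounded away from zero and one, the rate becomes $N^{-1/2}$ and extends to all breakdown frontiers at once. The LATE itself has no uniformly consistent estimator on that class. Both rates are optimal.

\textbf{Related Literature:} This paper is connected to three lines of work. The first concerns $c$-dependence. The bounds are due to Masten and Poirier (2018). IV versions appear in Picchetti (2025, 2026) and Diegert, Masten and Poirier (2026). Masten and Poirier (2020) and Picchetti (2025) derive limit distributions when the sensitivity parameters are smaller than every propensity score. Masten, Poirier and Zhang (2024) allow all values of $c$, using parametric first steps, and Dorn and Yap (2026) justify a bootstrap in a broader family of models. These guarantees are asymptotic. I know of no earlier minimax rate or finite-sample band for $c$-dependence curves.

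The second relates sensitivity to sampling error. In linear models, the robustness values of Cinelli and Hazlett (2020, 2025) are functions of $t$-statistics and degrees of freedom. Copas and Eguchi (2001) relate selection bias to variance locally, and Meng (2018) expresses the selection bias of a mean as a loss of effective sample size. In Jin, Ren and Zhou (2022) and Christensen and Connault (2023), a divergence is part of the sensitivity assumption. The relation found here is nonparametric and global, and the divergences arise from an assumption stated in the supremum norm.

The third concerns irregular estimands (Dufour, 1997; Khan and Tamer, 2010; Armstrong and Koles\'ar, 2021) and regularized weighting. Additive shifts of a propensity score occur in empirical likelihood (Owen, 2001; Tan, 2006) and in implicit exploration (Neu, 2015). Their logarithmic counterpart occurs in Sakhi et al.\ (2024). The resemblance between those weights and the $c$-dependence bounds suggested the present question. I also use the standard dual forms of divergences (Ben-Tal et al., 2013) and the classical link between Hellinger distance and statistical difficulty (Le Cam, 1986; Donoho and Liu, 1991).

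\textbf{Outline of the paper:} Section 2 sets out the framework. Section 3 relates the bounds to information, and Section 4 draws the consequences for testing. Section 5 gives a numerical illustration. Section 6 studies estimation and inference, Section 7 returns to the same-sex instrument, and Section 8 concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

\section{Framework}

The instrument $Z$, the treatment $D$ and the outcome $Y$ are binary, and $X$ is a vector of covariates. Let $P$ be the distribution of $(Y,D,Z,X)$. Write $q_x=P(X=x)$ and $p_{z|x}=P(Z=z\mid X=x)$.

\medskip
\textbf{Assumption 1:} $X$ takes $K<\infty$ values, and all $q_x$ and $p_{z|x}$ are positive.
\medskip

No constant in this paper depends on $\underline p=\min_{z,x}p_{z|x}$, and none in Sections 3 and 4 depends on $K$.

To treat all bounds at once, let $V$ be one of $Y$, $D$, $1-Y$ and $1-D$. Define
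\[
m_{zx}=P(V=z\mid Z=z,X=x),\qquad \tau_V(P)=\sum_{x,z}q_xm_{zx}-1 .
\]
Then $\tau_D$ is the first stage and $\tau_Y$ is the reduced form. Under independence, exclusion, monotonicity and $\tau_D>0$, the LATE is $\tau_Y/\tau_D$. These assumptions serve only for interpretation, since every result below is a statement about observed distributions.

Let $V(z)$ be the potential value of $V$ under assignment $z$.

\medskip
\textbf{Definition:} $Z$ is \textit{$c$-dependent} with $V(z)$ given $X$ if $|\Prob(Z=1\mid V(z)=v,X=x)-p_{1|x}|\le c$ for all $v$ and $x$.
\medskip

For $c\ge0$ and $p,m\in[0,1]$, put
\begin{equation}\label{ell}
\ell(c;p,m)=\max\left\{\frac{pm}{p+c},\ 1-\frac{p(1-m)}{p-c}\right\}.
\end{equation}
The second entry is omitted if $c\ge p$, and $\ell=0$ if $p=0$. Equivalently, $\ell$ is the smallest $\theta\in[0,1]$ with
\begin{equation}\label{ell2}
p(m-\theta)\le c\min\{\theta,1-\theta\}.
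\end{equation}
For $0<c<p$, the second entry in (\ref{ell}) exceeds the first exactly when the first exceeds $1/2$. The bounds of Masten and Poirier (2018, Proposition 5), used in Lemmas 1 and 2 of Picchetti (2025), give
\[
\tau_V^{LB}(c)=\sum_{x,z}q_x\max\{\ell(c;p_{z|x},m_{zx}),\ p_{z|x}m_{zx}\}-1,\qquad \tau_V^{UB}=-\tau_{1-V}^{LB}.
\]
I do not clip these bounds at zero. The term $p_{z|x}m_{zx}$ is the worst-case bound. Dropping it gives the \textit{sensitivity curve}
\[
L_V(c)=\sum_{x,z}q_x\,\ell(c;p_{z|x},m_{zx})-1 .
\]
Both curves are nonincreasing and start at $\tau_V(P)$. The difference $pm-pm/(p+c)$ is positive only if $p+c>1$, and it never exceeds $pc$. Hence
\begin{equation}\label{trunc}
L_V(c)=\tau_V^{LB}(c)\ \text{ for } c\le\underline p,\qquad L_V(c)\le\tau_V^{LB}(c)\le L_V(c)+c\ \text{ for all }c .
\end{equation}
In particular, the curves agree on the range allowed by Assumption 8 of Picchetti (2025).

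For a threshold $\mu\in[-1,1]$ on the LATE, let $D_\mu=1-D$ if $\mu\ge0$ and $D_\mu=D$ otherwise. Then $\tau_Y-\mu\tau_D=\tau_Y+|\mu|\tau_{D_\mu}$. The robust region is
\[
RR(\mu)=\{(c_1,c_2)\ge0: G_\mu(c_1,c_2)\ge0\},\qquad G_\mu(c_1,c_2)=\tau_Y^{LB}(c_2)+|\mu|\,\tau_{D_\mu}^{LB}(c_1),
\]
and its outer boundary is the breakdown frontier. For $\mu\ge0$ and $\tau_D>0$, this is the region $\tau_Y^{LB}/\tau_D^{UB}\ge\mu$ of Picchetti (2025). For $\mu<0$ it uses the lower bound on the first stage, as validity requires. I take these bounds as given and make no claim that they are sharp for the LATE.

Finally, let $\KL(P\|Q)=\sum P\log(P/Q)$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Let $\mathcal Q$ be the set of distributions under which $(Z,X)$ has the same law as under $P$.

\section{Bounds and Information with Binary Outcomes}

\subsection{First Stage and Reduced Form}

I begin with the arm $Z=1$ of one covariate cell, with propensity $p$ and observed mean $m$. If $V(1)$ has mean $\theta$, Bayes' rule gives
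\[
\Prob(Z=1\mid V(1)=1)-\Prob(Z=1\mid V(1)=0)=\frac{p(m-\theta)}{\theta(1-\theta)} .
\]
The left side is the selection needed to reconcile $\theta$ with the data. The right side is the expected score at $\theta$ of the Bernoulli likelihood that assumes no selection. This coincidence leads to two exact formulas.

Let $\lambda(c)$ be the smallest $\theta\in[0,1]$ with $p(m-\theta)\le c\theta(1-\theta)$. Write $\kl(m,\theta)$ for the Bernoulli divergence, and put $h(m,\theta)=1-\big(\sqrt{m\theta}+\sqrt{(1-m)(1-\theta)}\big)^2$.

\begin{lemma}\label{cell}
For $p\in(0,1]$, $m\in[0,1]$ and $c>0$,
\[
\min_{\theta\in[0,1]}\{c\theta+p\,\kl(m,\theta)\}=\int_0^c\lambda(s)\,ds,\qquad
\min_{\theta\in[0,1]}\{c\theta+p\,h(m,\theta)\}=c\lambda(c).
\]
Moreover, $\lambda(2c)\le\ell(c;p,m)\le\lambda(c)$.
\end{lemma}

Under $c$-dependence, the same $c$ applies to every arm of every cell. In a projection onto a null hypothesis, the same Lagrange multiplier applies to every arm of every cell. Lemma \ref{cell} therefore survives aggregation, however much the propensity scores differ.

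\begin{theorem}\label{envelope}
Suppose Assumption 1 holds. For every $c>0$,
\begin{align*}
\min_{Q\in\mathcal Q}\Big\{\tau_V(Q)+\frac{H^2(P,Q)}{4c}\Big\}&\le L_V(c)\le\min_{Q\in\mathcal Q}\Big\{\tau_V(Q)+\frac{H^2(P,Q)}{c}\Big\},\\
\min_{Q\in\mathcal Q}\Big\{\tau_V(Q)+\frac{\KL(P\|Q)}{2c}\Big\}&\le\frac1c\int_0^cL_V(s)\,ds\le\min_{Q\in\mathcal Q}\Big\{\tau_V(Q)+\frac{\KL(P\|Q)}{c}\Big\}.
\end{align*}
\end{theorem}

Now consider the conclusion $\tau_V>\mu$. The area between the curve and the threshold, and the area of the largest rectangle between them, are
\[
A=\int_0^\infty(L_V(c)-\mu)_+\,dc,\qquad R=\sup_{c\ge0}\,c\,(L_V(c)-\mu).
\]
Let $I_{KL}$ and $I_H$ be the minima of $\KL(P\|Q)$ and $H^2(P,Q)$ over the null hypothesis $\{Q\in\mathcal Q:\tau_V(Q)\le\mu\}$.

\begin{theorem}\label{area}
Suppose Assumption 1 holds and $-1<\mu<\tau_V(P)$. Then
\[
A\le I_{KL}\le2A\qquad\text{and}\qquad R\le I_H\le4R .
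\]
Neither constant in the first pair of inequalities can be improved.
\end{theorem}

The proof also shows that the Lagrange multiplier of the Kullback--Leibler projection lies between the breakdown point of $L_V$ and twice that value. The breakdown point is thus, within a factor of two, the marginal cost in log-likelihood of imposing the null.

\subsection{Local Average Treatment Effect}

For the LATE, I write the null hypothesis in the form of Anderson and Rubin (1949):
\[
\mathcal N(\mu)=\{Q\in\mathcal Q:\tau_Y(Q)-\mu\tau_D(Q)\le0\}.
\]
It imposes only this moment inequality, and not the other testable implications of the IV model. Let $I_{KL}(\mu)$ and $I_H(\mu)$ be the minima of the two divergences over $\mathcal N(\mu)$.

A multiplier $t$ on the constraint puts weight $t$ on the outcome and weight $|\mu|t$ on the treatment. This points to the ray $(c_1,c_2)=(|\mu|t,t)$. Define
\[
g_\mu(t)=L_Y(t)+|\mu|L_{D_\mu}(|\mu|t),\qquad A(\mu)=\int_0^\infty g_\mu(t)_+\,dt,\qquad R(\mu)=\sup_{t\ge0}\,t\,g_\mu(t).
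\]
For $t\le\underline p$, we have $g_\mu(t)=G_\mu(|\mu|t,t)$.

\begin{theorem}\label{late}
Suppose Assumption 1 holds, $|\mu|<1$ and $\tau_Y(P)>\mu\tau_D(P)$. With $C_\mu=44/(1-|\mu|)^2$,
\[
\tfrac12A(\mu)\le I_{KL}(\mu)\le C_\mu A(\mu)\qquad\text{and}\qquad \tfrac12R(\mu)\le I_H(\mu)\le C_\mu R(\mu).
\]
\end{theorem}

The constants do not involve the strength of the instrument. The upper bounds are not a formal consequence of Theorem \ref{area}. The curve $g_\mu$ uses only the separate conditional laws of $Y$ and $D$, whereas the information depends on their joint law, and the noise in $Y$ could in principle cancel the noise in $\mu D$. Lemma \ref{pair} in Appendix B limits this cancellation when both variables are binary and $|\mu|<1$. I have not tried to optimize the number 44.

\section{Breakdown Analysis and Sample Size}

The first consequence holds in every sample with no empty arm. Let $\widehat A$ be the area computed from the empirical distribution of $N$ observations. Let $LR$ be twice the log-likelihood ratio for the hypothesis $\tau_V\le\mu$, conditional on the observed instruments and covariates and with cells weighted by their sample shares. This is $2N$ times the empirical value of $I_{KL}$, so Theorem \ref{area} gives
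\begin{equation}\label{LR}
2N\widehat A\le LR\le4N\widehat A .
\end{equation}
A reader who sees only the plot and the sample size can recover the likelihood ratio statistic within a factor of two.

The second consequence concerns all possible tests. For $\alpha\in(0,1/2)$, let $N^*(\mu)$ be the smallest number of i.i.d.\ observations for which some test has size at most $\alpha$ on $\mathcal N(\mu)$ and power at least $1-\alpha$ at $P$. The test may be tailored to $P$.

\begin{proposition}\label{size}
Under the conditions of Theorem \ref{late},
\[
\frac{(1-2\alpha)^2}{C_\mu R(\mu)}\le N^*(\mu)\le\left\lceil\frac{4\log(1/\alpha)}{R(\mu)}\right\rceil .
\]
\end{proposition}

The next assumption lets me restore the worst-case terms without restricting overlap.

\medskip
\textbf{Assumption 2:} For a given $\kappa\in[0,1/2]$, the probabilities $P(Y=1\mid Z=z,X=x)$ and $P(D=1\mid Z=z,X=x)$ all lie in $[\kappa,1-\kappa]$.
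\medskip

For $\kappa=0$ this is no restriction. Let $c_2^*=\inf\{c:\tau_Y^{LB}(c)\le0\}$ be the breakdown point for the sign of the effect.

\begin{proposition}\label{margin}
Suppose Assumptions 1 and 2 hold with $\kappa>0$. For $\mu\ge0$, replacing $L_V$ by $\tau_V^{LB}$ multiplies each of $A$ and $R$ by a factor in $[1,\kappa^{-2}]$. If $\tau_Y(P)>0$, then
\[
\frac{(1-2\alpha)^2}{4\,\tau_Y(P)\,c_2^*}\le N^*(0)\le\left\lceil\frac{4\log(1/\alpha)}{\kappa^4(c_2^*)^2}\right\rceil .
\]
\end{proposition}

A large effect can require an arbitrarily large sample when overlap is poor. Under Assumption 2 with a fixed $\kappa>0$, a large breakdown point cannot.

\section{Numerical Illustration}

Suppose there are no covariates and $\mu=0$. Write $p_z=P(Z=z)$, $y_z=P(Y=1\mid Z=z)$ and $\bar y=P(Y=1)$, and let $y_0<y_1\le1/2$. Up to its zero, the sensitivity curve is $p_1y_1/(p_1+c)-p_0y_0/(p_0-c)$. Integration and maximization give
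\[
A=p_1y_1\log\frac{y_1}{\bar y}+p_0y_0\log\frac{y_0}{\bar y},\qquad R=p_1p_0\big(\sqrt{y_1}-\sqrt{y_0}\big)^2 .
\]
Here $I_{KL}$ is the mutual information of $Y$ and $Z$, and $A$ consists of its two terms with $Y=1$. Also, $I_H=2-2\|p_1u_1+p_0u_0\|$ with $u_z=(\sqrt{y_z},\sqrt{1-y_z})$.

\begin{table}[h]
\centering
\caption{Area, rectangle and information}
\begin{tabular}{cccc|ccc|ccc}
\hline
$p_1$&$y_1$&$y_0$&$c_2^*$&$A$&$I_{KL}$&Ratio&$R$&$I_H$&Ratio\\ \hline
0.50&0.50&0.250&0.1667&21.24&33.82&1.59&10.72&17.11&1.60\\
0.50&0.05&0.025&0.1667&2.124&2.205&1.04&1.072&1.113&1.04\\
0.01&0.50&0.250&0.0098&0.953&1.422&1.49&0.425&0.675&1.59\\ \hline
\end{tabular}

\smallskip
{\scriptsize\textit{Note:} $A$, $I_{KL}$, $R$ and $I_H$ are multiplied by 1000.}
\end{table}

The first two rows of Table 1 share a breakdown point, and the first and third share an effect size. In each pair, the information differs by a factor of more than fifteen. The area and the rectangle track it in all three rows.

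\section{Estimation and Inference}

In this section the law of $(Z,X)$ is unknown, and I work with the bounds $\tau_V^{LB}$ themselves, worst-case terms included.

\medskip
\textbf{Assumption 3:} The data are $N$ independent draws from $P$.
\medskip

Let $\widehat\tau_V^{LB}$ and $\widehat{RR}(\mu)$ be the plug-in estimators based on the empirical distribution $\widehat P$. Empty cells receive weight zero, and empty arms are covered by the convention after (\ref{ell}).

The curve cannot be estimated uniformly in the supremum norm. If $p_{1|x}\ll1/N$, a change in the outcome or treatment probabilities of that arm is undetectable, yet it moves $\tau_Y$ or $\tau_D$, and hence the LATE. I therefore allow a small horizontal error. Say that $f$ and $g$ are \textit{$\varepsilon$-close} if
\[
f(c+\varepsilon)\le g(c)+\varepsilon\quad\text{and}\quad g(c+\varepsilon)\le f(c)+\varepsilon\qquad\text{for all }c\ge0 .
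\]
This is closeness in the L\'evy metric. Define
\[
\omega_\kappa(H)=8\min\{H/\sqrt\kappa,\ H^{2/3}\},
\]
where the first entry is omitted if $\kappa=0$.

\begin{proposition}\label{stable}
Suppose $P$ satisfies Assumptions 1 and 2. Let $P'$ be any distribution on the same sample space. Then the curves $\tau_V^{LB}$ under $P$ and $P'$ are $\omega_\kappa(H(P,P'))$-close.
\end{proposition}

\begin{theorem}\label{rate}
Let $\varepsilon_N=\omega_\kappa\big(\sqrt{(12K+2\log(1/\alpha))/N}\big)$.
\begin{enumerate}
\item[(a)] Suppose Assumptions 1--3 hold. With probability at least $1-\alpha$, the curves $\widehat\tau_V^{LB}$ and $\tau_V^{LB}$ are $\varepsilon_N$-close for all four choices of $V$.
\item[(b)] There is a universal constant $\gamma>0$ with the following property. Let $K\ge2$, $0\le\kappa\le1/64$ and $r_N=\gamma\min\{(\kappa N)^{-1/2},N^{-1/3}\}$. For every estimator of $\tau_Y^{LB}$, there is a $P$ satisfying Assumptions 1 and 2 under which, with probability at least $1/3$, the estimator is not $r_N$-close to $\tau_Y^{LB}$. Likewise, every estimator of $c_2^*$ has error greater than $r_N$ with probability at least $1/3$ under some such $P$.
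\end{enumerate}
\end{theorem}

For fixed $K$, the plug-in estimator therefore attains the minimax rate jointly in $N$ and $\kappa$, without tuning and without knowledge of $\kappa$. With $\kappa=0$, part (a) is a finite-sample band that requires only Assumptions 1 and 3.

The distributions in part (b) have propensity scores in $[1/4,3/4]$, a first stage above $0.4$ in every cell, and outcome probabilities strictly between zero and one. So the $\sqrt N$ convergence of the estimated breakdown point in Picchetti (2025, Theorem 1) cannot hold uniformly, even with good overlap and a strong instrument. The difficulty comes from a rare cell with a nearly deterministic outcome and a propensity score close to the breakdown point.

\begin{theorem}\label{frontier}
Suppose Assumptions 1--3 hold with $\kappa>0$ and $\varepsilon_N\le\kappa/2$. Let $\sigma_N=2\varepsilon_N/\kappa^2$. With probability at least $1-\alpha$, for all $\mu\in[-1,1]$ and all $c_1,c_2\ge0$,
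\begin{align*}
(c_1+\sigma_N,c_2+\sigma_N)\in\widehat{RR}(\mu)&\ \Longrightarrow\ (c_1,c_2)\in RR(\mu),\\
(c_1+\sigma_N,c_2+\sigma_N)\in RR(\mu)&\ \Longrightarrow\ (c_1,c_2)\in\widehat{RR}(\mu).
\end{align*}
\end{theorem}

Shifting the estimated frontier along the diagonal thus gives a band of width $O(N^{-1/2})$. The band is valid for all thresholds at once, and its width depends on neither overlap nor instrument strength. Its constants are conservative, and I do not claim that the dependence on $K$ is optimal.

\section{Empirical Application: Family Size and Employment}

Picchetti (2025) applies the breakdown analysis to the same-sex instrument of Angrist and Evans (1998). The reported reduced form is $-0.008$. The breakdown point for its sign is $0.004$, and is described as statistically indistinguishable from zero. What follows is an approximate calculation from these rounded figures, not a reanalysis of the data.

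The propensity score is near one half, so the curve is nearly linear on $[0,0.004]$. Taking $V=1-Y$ gives $\widehat A\approx0.008\times0.004/2=1.6\times10^{-5}$. Picchetti (2025) does not state the sample size, but the 1980 sample of married mothers in Angrist and Evans (1998) has about 255,000 observations. At that size, (\ref{LR}) places the likelihood ratio statistic between about 8 and 16.

Since the curve is continuous, the breakdown point is positive exactly when the reduced form has the stated sign. If the full sample was used, the reported figures therefore indicate a breakdown point that is small but distinguishable from zero. Whether a violation of $0.004$ is plausible is a separate question, which this calculation does not address.

\section{Conclusion}

With binary outcomes, a $c$-dependence plot records the statistical evidence for a conclusion as well as its sensitivity to confounding. Up to universal constants, its area is a Kullback--Leibler divergence, its largest rectangle is a squared Hellinger distance, and its breakdown point is a Lagrange multiplier. For the LATE, the area and the rectangle are read along one ray through the robust region. The same geometry makes the curves and frontiers estimable in designs where the LATE is not.

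\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \textit{IEEE Transactions on Information Theory}, 66.
\item Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \textit{Annals of Mathematical Statistics}, 20.
\item Angrist, J. and Evans, W. (1998). Children and their parents' labor supply. \textit{American Economic Review}, 88.
\item Armstrong, T. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \textit{Econometrica}, 89.
\item Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B. and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. \textit{Management Science}, 59.
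\item Christensen, T. and Connault, B. (2023). Counterfactual sensitivity and robustness. \textit{Econometrica}, 91.
\item Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity. \textit{Journal of the Royal Statistical Society B}, 82.
\item Cinelli, C. and Hazlett, C. (2025). An omitted variable bias framework for sensitivity analysis of instrumental variables. \textit{Biometrika}, 112.
\item Copas, J. and Eguchi, S. (2001). Local sensitivity approximations for selectivity bias. \textit{Journal of the Royal Statistical Society B}, 63.
\item Diegert, P., Masten, M. and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.
\item Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. \textit{Annals of Statistics}, 19.
\item Dorn, J. and Yap, L. (2026). Sensitivity analysis for linear estimators. arXiv:2309.06305.
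\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \textit{Econometrica}, 65.
\item Ghosal, S. and van der Vaart, A. (2017). \textit{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\item Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models. arXiv:2203.04373.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica}, 78.
\item Le Cam, L. (1986). \textit{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Masten, M. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. \textit{Econometrica}, 86.
\item Masten, M. and Poirier, A. (2020). Inference on breakdown frontiers. \textit{Quantitative Economics}, 11.
\item Masten, M., Poirier, A. and Zhang, L. (2024). Assessing sensitivity to unconfoundedness: Estimation and inference. \textit{Journal of Business \& Economic Statistics}, 42.
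\item Meng, X.-L. (2018). Statistical paradises and paradoxes in big data (I). \textit{Annals of Applied Statistics}, 12.
\item Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \textit{NeurIPS}.
\item Owen, A. (2001). \textit{Empirical Likelihood}. Chapman \& Hall.
\item Picchetti, P. (2025). Breakdown analysis for instrumental variables with binary outcomes. arXiv:2507.10242.
\item Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.
\item Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \textit{NeurIPS}.
\item Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \textit{Journal of the American Statistical Association}, 101.
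\end{list}}

\section*{Appendix A}

\subsection*{Proof of Lemma \ref{cell}}

The quadratic
\[
f(\theta)=p(m-\theta)-c\theta(1-\theta)=c\theta^2-(c+p)\theta+pm
\]
is strictly convex, with $f(0)\ge0\ge f(1)$. Its smaller root is $\lambda(c)$. It is positive on $[0,\lambda(c))$ and negative on $(\lambda(c),1)$.

The derivative of $c\theta+p\,\kl(m,\theta)$ in $\theta$ is $-f(\theta)/(\theta(1-\theta))$, so the minimizer is $\lambda(c)$. The minimum is a concave function of $c$ with supergradient $\lambda(c)$, and it lies in $[0,c]$. It therefore equals $\int_0^c\lambda$.

For the second formula, use the unit vectors $u=(\sqrt m,\sqrt{1-m})$ and $v=(\sqrt\theta,\sqrt{1-\theta})$. Then
\[
c\theta+p\,h(m,\theta)=v^\top Mv,\qquad M=\mathrm{diag}(c,0)+p(I-uu^\top).
\]
The off-diagonal entry of $M$ is nonpositive, so the minimum over all unit vectors is attained at a nonnegative one. The required minimum is thus the smaller eigenvalue of $M$. Since $M$ has trace $c+p$ and determinant $cpm$, its eigenvalues are $c$ times the roots of $f$.

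The last claim follows from (\ref{ell2}) and $\theta(1-\theta)\le\min\{\theta,1-\theta\}\le2\theta(1-\theta)$. \qed

\subsection*{Proof of Theorem \ref{envelope}}

Let $\lambda_{zx}$ be the function $\lambda$ for $(p_{z|x},m_{zx})$, and let $\Lambda=\sum_{x,z}q_x\lambda_{zx}-1$. By Lemma \ref{cell},
\begin{equation}\label{Lam}
\Lambda(2c)\le L_V(c)\le\Lambda(c).
\end{equation}
For $Q\in\mathcal Q$, put $\theta_{zx}=Q(V=z\mid Z=z,X=x)$. Both divergences between $P$ and $Q$ are sums of conditional divergences with weights $q_xp_{z|x}$. Each conditional divergence is at least the divergence between the Bernoulli laws with means $m_{zx}$ and $\theta_{zx}$. Equality holds if $Q$ keeps the law of the remaining variable given $(V,Z,X)$, wherever that law is defined under $P$. The minimizations therefore separate across $(z,x)$.

Lemma \ref{cell} gives
\begin{equation}\label{KLexact}
\min_{Q\in\mathcal Q}\{c\,\tau_V(Q)+\KL(P\|Q)\}=\int_0^c\Lambda(s)\,ds .
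\end{equation}
By (\ref{Lam}), $\frac12\int_0^{2c}\Lambda\le\int_0^cL_V\le\int_0^c\Lambda$. This proves the second line of the theorem.

The squared Hellinger distance between two Bernoulli laws is $2-2\sqrt{1-h}$, which lies in $[h,2h]$. Let $e(c)=\min_{Q\in\mathcal Q}\{\tau_V(Q)+H^2(P,Q)/c\}$. Lemma \ref{cell} gives $\Lambda(c)\le e(c)\le\Lambda(c/2)$. Together with (\ref{Lam}), this yields $e(4c)\le L_V(c)\le e(c)$. \qed

\subsection*{Proof of Theorem \ref{area}}

Both divergences are convex in $Q$, and $\tau_V$ is affine on $\mathcal Q$. Since $\mu>-1$, some $Q\in\mathcal Q$ with full support has $\tau_V(Q)<\mu$. Lagrange duality and (\ref{KLexact}) give
\[
I_{KL}=\sup_{c>0}\int_0^c(\Lambda-\mu)=\int_0^\infty(\Lambda-\mu)_+,\qquad I_H=\sup_{c>0}\,c\,(e(c)-\mu).
\]
The inequalities now follow from $L_V(c)\le\Lambda(c)\le L_V(c/2)$ and $L_V(c)\le e(c)\le L_V(c/4)$. The multiplier in the first problem is the point at which $\Lambda$ crosses $\mu$, which proves the remark after the theorem.

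For optimality, use the setting of Section 5 with $p_1=1/2$, $y_1=y\in(0,1/2)$ and $y_0=y-\epsilon$. As $\epsilon\downarrow0$, we have $A\sim\epsilon^2/(8y)$ and $I_{KL}\sim\epsilon^2/(8y(1-y))$. The limiting ratio $1/(1-y)$ takes every value in $(1,2)$. \qed

\subsection*{Proof of Theorem \ref{late}}

Write $\nu=|\mu|$, $C=C_\mu$ and $T(Q)=\tau_Y(Q)+\nu\tau_{D_\mu}(Q)$. Apply the right-hand inequalities of Theorem \ref{envelope} to $Y$ at $t$ and, if $\nu>0$, to $D_\mu$ at $\nu t$. Adding them gives, for every $Q\in\mathcal Q$,
\[
t\,g_\mu(t)\le t\,T(Q)+2H^2(P,Q),\qquad\int_0^tg_\mu\le t\,T(Q)+2\,\KL(P\|Q).
\]
Taking $Q\in\mathcal N(\mu)$ proves the lower bounds.

For the upper bounds, let $W=\mathbf 1\{Y=Z\}+\nu\mathbf 1\{D_\mu=Z\}$. Then
\[
T(Q)=\sum_{x,z}q_x\,\E_Q[W\mid Z=z,X=x]-(1+\nu).
\]
Apply Lemma \ref{pair} in each arm $(z,x)$ with $s=Ct/p_{z|x}$, and use $\ell(c;p,m)=\ell(c/p;1,m)$. Summing with weights $q_x$ gives
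\[
\min_{Q\in\mathcal Q}\Big\{T(Q)+\frac{H^2(P,Q)}{Ct}\Big\}\le g_\mu(t),\qquad
\min_{Q\in\mathcal Q}\Big\{T(Q)+\frac{\KL(P\|Q)}{Ct}\Big\}\le\frac1t\int_0^tg_\mu .
\]
Multiply by $Ct$ and take the supremum over $t>0$. By Lagrange duality, as in the preceding proof, the left sides become $I_H(\mu)$ and $I_{KL}(\mu)$. The right sides become $CR(\mu)$ and $CA(\mu)$. \qed

\subsection*{Proof of Proposition \ref{size}}

The total variation distance between product measures satisfies
\begin{equation}\label{tv}
\mathrm{TV}(P^N,Q^N)^2\le1-\big(1-H^2(P,Q)/2\big)^{2N}\le NH^2(P,Q).
\end{equation}
A test with the required errors forces $\mathrm{TV}(P^N,Q^N)\ge1-2\alpha$ for all $Q\in\mathcal N(\mu)$.

For the converse, I use the testing theorem of Le Cam and Birg\'e (see Le Cam, 1986, Chapter 16, or Ghosal and van der Vaart, 2017, Appendix D). It states that if $\mathcal N$ is convex and $H^2(P,Q)\ge I$ for all $Q\in\mathcal N$, then some test based on $N$ observations has both error probabilities at most $e^{-NI/2}$, uniformly over $\mathcal N$. The set $\mathcal N(\mu)$ is convex. Hence
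\begin{equation}\label{lecam}
\frac{(1-2\alpha)^2}{I_H(\mu)}\le N^*(\mu)\le\left\lceil\frac{2\log(1/\alpha)}{I_H(\mu)}\right\rceil,
\end{equation}
and Theorem \ref{late} completes the proof. \qed

\subsection*{Proof of Proposition \ref{margin}}

By Lemma \ref{slope}, $\tau_V^{LB}$ decreases at rate at least $2\kappa^2$ wherever it is nonnegative. If $\tau_V^{LB}(c)\ge0$, then (\ref{trunc}) gives
\[
L_V(\kappa^2c)\ge\tau_V^{LB}(c)+2\kappa^2(1-\kappa^2)c-\kappa^2c\ge\tau_V^{LB}(c)\ge L_V(c).
\]
This proves the first claim.

Now take $V=Y$ and $\mu=0$. On $[0,c_2^*]$ we have $2\kappa^2(c_2^*-c)\le\tau_Y^{LB}(c)\le\tau_Y(P)$. By the first claim, $\kappa^4(c_2^*)^2/2\le R\le\tau_Y(P)c_2^*$. Combine this with Theorem \ref{area} and (\ref{lecam}). \qed

\subsection*{Proof of Proposition \ref{stable}}

Write $H=H(P,P')$ and $r=\omega_\kappa(H)/8$. The claim is trivial if $H=0$. It is also trivial if $r>1/4$, because the curves take values in $[-1,1]$. Otherwise $H\le r$, and $t=4r$ lies in $(0,1]$.

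Let $w_x=\min\{q_x,q_x'\}$. When $w_x>0$, let $H_x$ be the Hellinger distance between the two conditional laws given $X=x$. Expanding $H^2$ gives
\[
H^2=\sum_x\big(\sqrt{q_x}-\sqrt{q_x'}\big)^2+\sum_x\sqrt{q_xq_x'}\,H_x^2\ge\sum_xw_xH_x^2 .
\]
I also use that the $L^1$ distance between two distributions is at most twice their Hellinger distance.

Let $f_x$ and $f_x'$ be the conditional lower bounds in cell $x$ under $P$ and $P'$, and let $f$ and $f'$ be the unconditional ones. Apply Lemma \ref{shift} to both arms of the cell. The two values of $\eta^2$ in that lemma sum to at most $H_x^2$. The changes in the two worst-case terms sum to at most $2H_x$ in absolute value. Hence
\[
f_x'(c+t)-f_x(c)\le\frac{16H_x^2}{t\max\{\kappa,t\}}+2H_x .
\]
Sum with weights $w_x$. Since $|f_x|,|f_x'|\le1$, the remaining mass contributes at most $\sum_x|q_x-q_x'|\le2H$. Also $\sum_xw_xH_x\le H$, by Cauchy--Schwarz. Therefore
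\[
f'(c+t)-f(c)\le\frac{16H^2}{t\max\{\kappa,t\}}+4H .
\]
The first term is at most $4r$ if $r=H/\sqrt\kappa$, and at most $r$ if $r=H^{2/3}$. By monotonicity, $f'(c+8r)\le f(c)+8r$. Lemma \ref{shift} needs its margin condition for only one of the two distributions, so the same argument applies with $P$ and $P'$ exchanged. \qed

\subsection*{Proof of Theorem \ref{rate}}

(a) Agrawal (2020) shows that, on an alphabet of size $M$,
\[
\E\exp\{s\,\KL(\widehat P\|P)\}\le(1-s/N)^{-(M-1)}\qquad\text{for }0\le s<N.
\]
Take $M=8K$ and $s=N/2$, and apply Markov's inequality. With probability at least $1-\alpha$,
\[
H^2(\widehat P,P)\le\KL(\widehat P\|P)\le\frac{16K\log2+2\log(1/\alpha)}{N}.
\]
Since $16\log2<12$, Proposition \ref{stable} gives the claim.

(b) It suffices to treat $K=2$, because a cell can be split into identical copies. Put
\[
k=\max\{\kappa,N^{-1/3}/64\},\qquad\delta=\frac{(kN)^{-1/2}}{512},\qquad c_0=\frac14-k,\qquad\epsilon=\frac{\delta}{100}.
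\]
Then $\delta\le k\le1/64$. I construct two distributions $P$ and $P'$, with $D=Y$ under both.

The first cell has mass $k$, with $P(Y=1\mid Z=1)=1-k$ and $P(Y=1\mid Z=0)=1/2$. Its propensity score is $1/4$ under $P$ and $1/4+\delta$ under $P'$. Nothing else differs between the two distributions. The second cell has propensity score $1/2$, with $P(Y=z\mid Z=z)=m$ for both $z$. The worst-case terms are inactive for $c\le1/4$.

Under $P$ at $c_0$, the values of $\ell$ in the first cell are $3/4$ and $3/(8(1-k))$. Its conditional bound is thus $\beta=3/(8(1-k))-1/4\in(0,1/7)$. Choose
\[
m=\Big(\frac12+c_0\Big)\Big(1-\frac{k\beta}{1-k}\Big)\in(0.7,0.75).
\]
Both distributions then satisfy Assumption 2. For $c_0\le c\le1/4$, the bound in the second cell is $m/(1/2+c)-1$. So $\tau_Y^{LB}(c_0)=0$ under $P$. The curve is strictly decreasing on $[0,1/4]$, so its breakdown point is $c_0$.

Now evaluate the bound under $P'$ at $c_0+\epsilon$. In the arm $Z=1$ of the first cell, $\ell$ is at least
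\[
1-\frac{k(1/4+\delta)}{k+\delta-\epsilon}=\frac34+\frac{(\delta-\epsilon)/4-k\delta}{k+\delta-\epsilon}\ge\frac34+\frac{\delta}{9k}.
\]
In the other arm, $\ell=p/(2(p+c))$. Both partial derivatives are at most one in absolute value on the relevant range, so this term falls by at most $2\delta$. The bound in the second cell falls by at most $2\epsilon$. Under $P'$, therefore,
\[
\tau_Y^{LB}(c_0+\epsilon)\ge\frac\delta9-2k\delta-2\epsilon>\epsilon .
\]
No function can be $\epsilon/2$-close to both curves. Moreover, the two breakdown points differ by more than $\epsilon$.

Finally, $H^2(P,P')\le k\delta^2(4+4/3)$, so (\ref{tv}) gives $\mathrm{TV}(P^N,P'^N)<1/3$. Two disjoint events cannot then have probability above $2/3$, one under $P^N$ and the other under $P'^N$. Since $\epsilon/2\ge10^{-6}\min\{(\kappa N)^{-1/2},N^{-1/3}\}$, the claim follows. \qed

\subsection*{Proof of Theorem \ref{frontier}}

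Work on the event in Theorem \ref{rate}(a), and write $\varepsilon=\varepsilon_N$. Fix $\mu$, $c_1$ and $c_2$. Let $F(s)=G_\mu(c_1+s,c_2+s)/(1+|\mu|)$, and define $\widehat F$ in the same way. These functions are nonincreasing and $\varepsilon$-close. By Lemma \ref{slope}, $e^{2\kappa s}(F(s)+\kappa)$ is nonincreasing.

Put $s_0=\varepsilon/\kappa^2$. Then $s_0+\varepsilon\le\sigma_N$ and $e^{2\kappa s_0}\ge1+2\varepsilon/\kappa$.

If $\widehat F(\sigma_N)\ge0$, then $F(s_0)\ge-\varepsilon$. Hence $F(0)+\kappa\ge(1+2\varepsilon/\kappa)(\kappa-\varepsilon)\ge\kappa$, where the last step uses $\varepsilon\le\kappa/2$. So $F(0)\ge0$.

If $F(\sigma_N)\ge0$, then $F(\varepsilon)+\kappa\ge(1+2\varepsilon/\kappa)\kappa$. Hence $\widehat F(0)\ge F(\varepsilon)-\varepsilon\ge0$. \qed

\section*{Appendix B}

The first lemma compares the envelope of a pair of binary variables with their separate bounds.

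\begin{lemma}\label{pair}
Let $\pi$ be a law of $(B,B')\in\{0,1\}^2$ with means $m$ and $m'$. Let $0\le\nu<1$, $W=B+\nu B'$ and $C=44/(1-\nu)^2$. Put $J(s)=\ell(s/C;1,m)+\nu\,\ell(\nu s/C;1,m')$. For every $s>0$, with minima over laws $\rho$ on $\{0,1\}^2$,
\[
\min_\rho\Big\{\E_\rho W+\frac{H^2(\pi,\rho)}{s}\Big\}\le J(s),\qquad
\min_\rho\Big\{\E_\rho W+\frac{\KL(\pi\|\rho)}{s}\Big\}\le\frac1s\int_0^sJ .
\]
\end{lemma}

\begin{proof}
Write $\KL(\pi\|\rho)=\sum(\pi\log(\pi/\rho)-\pi+\rho)$. In each problem, attach a multiplier $u$ to the constraint $\sum\rho=1$ and minimize over each nonnegative coordinate of $\rho$. For $u>1/s$, the coordinate $(0,0)$ makes the dual function $-\infty$. For $u<1/s$, the two dual functions are
\[
\Phi(s,u)=u+\E_\pi\frac{W-u}{1+s(W-u)}
\]
and
\[
u+\frac1s\E_\pi\log\big(1+s(W-u)\big)=\frac1s\int_0^s\Phi(s',u)\,ds' .
\]
Strong duality holds, because the objectives are convex and the constraint is affine and satisfied at a positive vector. By concavity, the endpoint $u=1/s$ does not affect the suprema. It therefore suffices to show that $\Phi(s,u)\le J(s)$ for all $s>0$ and $u<1/s$.

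For $y>-1/s$, let $\psi_s(y)=sy^2/(1+sy)$. This function is increasing and superadditive on $[0,\infty)$, and $\psi_s(y)\ge\psi_s(|y|)$. With $r=s/C$, direct calculation from (\ref{ell}) gives
\begin{align*}
\Phi(s,u)&=\E_\pi W-\E_\pi\psi_s(W-u),\\
J(s)&=\E_\pi W-\min_{j,j'}\E_\pi\big[\psi_r(B-j)+\psi_r(\nu(B'-j'))\big].
\end{align*}
The minimum is over $j,j'\in\{0,1\}$ with $rj<1$ and $r\nu j'<1$. It is enough to find such a pair for which
\begin{equation}\label{point}
\psi_s(b+\nu b'-u)\ge\psi_r(b-j)+\psi_r(\nu(b'-j'))\qquad\text{for all }b,b'\in\{0,1\}.
\end{equation}

\textit{Case 1: $s\le4$.} Here $r<1$. Choose $(j,j')$ so that $j+\nu j'$ is nearest to $u$, and put $\Delta=b-j+\nu(b'-j')$. Then $|b+\nu b'-u|\ge|\Delta|/2$ and $|\Delta|\le2$. The left side of (\ref{point}) is at least $\psi_s(|\Delta|/2)\ge s\Delta^2/20$. Since $|\Delta|\ge1-\nu$ whenever $b\ne j$, the right side is at most
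\[
\frac{r}{1-r}\big[(b-j)^2+\nu^2(b'-j')^2\big]\le\frac{s}{C-4}\cdot\frac{2\Delta^2}{(1-\nu)^2}\le\frac{s\Delta^2}{20}.
\]

\textit{Case 2: $s>4$ and $u\le\nu/2$.} Choose $j=j'=0$, and put $y=s(b+\nu b')$. The inequality is trivial if $y=0$. Otherwise $su\le\min\{y/2,1\}$. Multiply both sides of (\ref{point}) by $s$. By superadditivity, the right side is then at most $y^2/(C+y)$. The left side is at least $y^2/(4+2y)$ if $y\le2$, and at least $(y-1)^2/y$ if $y\ge2$. The first expression suffices because $C\ge6$. The second suffices because $C(y-1)^2\ge2y^2-y$ for $y\ge2$.

\textit{Case 3: $s>4$ and $u>\nu/2$.} Now $\nu s<2$. Choose $j=0$ and $j'=1$. The last term in (\ref{point}) is at most $\nu^2s/(C-2)$. If $(b,b')=(0,1)$, the right side is zero. If $(b,b')=(0,0)$, the left side is at least $su^2\ge s\nu^2/4$, which suffices. If $b=1$, the left side is at least $\psi_s(1-1/s)\ge1-2/s$. The right side is at most
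\[
1-\frac{C}{C+s}+\frac{4}{(C-2)s}\le1-\frac3s+\frac1s,
\]
because $Cs/(C+s)\ge3$ when $C\ge44$ and $s\ge4$.
\end{proof}

The next lemma shows that an increase in $c$ absorbs a change in the distribution.

\begin{lemma}\label{shift}
Let $a=pm$ and $b=p(1-m)$, and define $a'$ and $b'$ from $(p',m')$ in the same way. Put $\eta^2=(\sqrt a-\sqrt{a'})^2+(\sqrt b-\sqrt{b'})^2$. Let $\kappa\in[0,1/2]$, and suppose $b\ge\kappa p$ or $b'\ge\kappa p'$. For $c\ge0$ and $0<t\le1$,
\[
\ell(c+t;p',m')-\ell(c;p,m)\le\frac{16\eta^2}{t\max\{\kappa,t\}} .
\]
\end{lemma}

\begin{proof}
Denote the left side by $\Delta$, and note that $\Delta\le1$.

Suppose first that $\ell(c+t;p',m')=a'/(p'+c+t)$. Let $u=(\sqrt a,\sqrt b,\sqrt c)$ and $u'=(\sqrt{a'},\sqrt{b'},\sqrt c)$, so that $\|u-u'\|=\eta$. If $u=0$, then $\Delta\le a'/t\le\eta^2/t$. Otherwise write $u'=\xi u/\|u\|+w$ with $w\perp u$. Then $\xi^2\le p'+c$ and $\|w\|\le\eta$. Cauchy--Schwarz, applied to the first coordinate, gives
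\[
a'\le(\xi^2+t)\Big(\frac{a}{p+c}+\frac{\eta^2}{t}\Big).
\]
So again $\Delta\le\eta^2/t$, which suffices.

In the remaining case, the second entry of (\ref{ell}) is strictly larger than the first. Then $\ell(c+t;p',m')=1-k$, where $d=p'-c-t>0$ and $k=b'/d<1/2$. The triangle inequality gives $|\sqrt p-\sqrt{p'}|\le\eta$. Hence $p'-p\le2\sqrt{p'}\eta$, and
\begin{equation}\label{two}
p-c\ge d+t-2\sqrt{p'}\,\eta .
\end{equation}
By Cauchy--Schwarz, for every $d_0>0$,
\begin{equation}\label{titu}
\frac{b}{d_0+t/2}\le\frac{b'}{d_0}+\frac{2\eta^2}{t}.
\end{equation}

I first show that $\Delta\le16\eta^2/t^2$. This is trivial if $\eta>t/4$. Otherwise (\ref{two}) gives $p-c\ge d+t/2>0$. Then (\ref{titu}) with $d_0=d$ gives $\Delta\le b/(p-c)-k\le2\eta^2/t$.

It remains to show, for $\kappa>0$, that $\Delta\le\epsilon:=8\eta^2/(\kappa t)$. We may assume $\epsilon\le1$. I claim that $b'\ge\kappa p'/4$. Suppose not, so that $b\ge\kappa p$. If $p=0$, then $\eta^2=p'$. If $p>0$, let $\phi$ and $\phi'$ be the polar angles of $(\sqrt a,\sqrt b)$ and $(\sqrt{a'},\sqrt{b'})$. Then
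\[
\eta\ge\sqrt{p'}\sin(\phi-\phi')\ge\sqrt{p'}(\sin\phi-\sin\phi')\ge\sqrt{\kappa p'}/2 .
\]
In both cases $\epsilon\ge2p'/t>1$, a contradiction. This proves the claim.

It follows that $2\sqrt{p'}\eta\le t/2+2p'\eta^2/t\le t/2+\epsilon b'$. So (\ref{two}) gives $p-c\ge d(1-\epsilon k)+t/2>0$. Apply (\ref{titu}) with $d_0=d(1-\epsilon k)$ to obtain
\[
\Delta\le\frac{k}{1-\epsilon k}-k+\frac{2\eta^2}{t}\le\frac\epsilon2+\frac{\kappa\epsilon}{4}\le\epsilon .\qedhere
\]
\end{proof}

The last lemma shows that the bound cannot be flat where it is nonnegative.

\begin{lemma}\label{slope}
Suppose Assumptions 1 and 2 hold with $\kappa>0$. Then $f=\tau_V^{LB}$ is continuous and piecewise smooth, and $-df/dc\ge2\kappa(f+\kappa)$ outside a finite set. Hence $e^{2\kappa c}(f(c)+\kappa)$ is nonincreasing.
\end{lemma}

\begin{proof}
Since $m_{zx}<1$, the second entry in (\ref{ell}) tends to $-\infty$ as $c\uparrow p$. This gives continuity and piecewise smoothness. The inequality is linear in $f$, so it suffices to prove it in one cell.

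There $f=\theta+\tilde\theta-1$, where $\theta$ is the bound for an arm with propensity $p\le1/2$ and $\tilde\theta$ is the bound for the other arm. Both are nonincreasing. Also $\tilde\theta\le1-\kappa$, so $f+\kappa\le\theta$.

If $c\ge1-p$, both arms are at their worst-case bounds. Then $f\le-\kappa$ and the claim is trivial. If $c<1-p$, then $\theta$ is one of the two entries in (\ref{ell}). For the first entry, $-d\theta/dc=\theta/(p+c)\ge\theta$. For the second, $-d\theta/dc=p(1-m)/(p-c)^2\ge\kappa/p\ge2\kappa$. In either case, $-df/dc\ge2\kappa\theta\ge2\kappa(f+\kappa)$.
\end{proof}

\end{document}
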